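# TWO-COLOURINGS AND THE ACTIVE CONSTRAINTS OF THE PERFECT MATCHING POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eisenbrand and Ventura proved that the constraints of the perfect matching polytope which are active at a given perfect matching define a projection of a polyhedron of polynomial size. Consequently, a compact linear program tests whether the matching is optimal. We derive both statements from Edmonds's description of the polytope and the fact that the union of two perfect matchings is bipartite. No auxiliary graph and no duality theorem is needed. A second short argument proves the projection statement without Edmonds's theorem. It also applies when the degree equations are dropped, and to $T$-joins.

**Keywords:** Perfect matching, extended formulation, radial cone, compact linear programming.

## 1. Introduction

Let $G=(V,E)$ be a graph. A set $M\subseteq E$ is a perfect matching if it covers every node exactly once. The maximum weight perfect matching problem asks for such a set with the largest total weight under given edge weights $c\in\mathbb Q^E$. It is a linear optimization problem over the perfect matching polytope $P(G)$, the convex hull of the characteristic vectors $\chi^M$ of all perfect matchings. Write $x(F)=\sum_{e\in F}x_e$, and let $\delta(U)$ be the set of edges with exactly one end in $U$. Edmonds [3] proved that $P(G)$ is the solution set of

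$$
\begin{aligned}
x(\delta(v))&=1 &&\text{for } v\in V,\\
x_e&\ge 0 &&\text{for } e\in E,\\
x(\delta(U))&\ge 1 &&\text{for } U\subseteq V \text{ with } |U| \text{ odd}.
\end{aligned}
\tag{1}
$$

A *compact formulation* of a polyhedron represents it as a projection of a polyhedron with polynomially many variables and constraints. Yannakakis [15] showed that the perfect matching polytopes of complete graphs have no symmetric compact formulation, and Rothvoss [13] removed the symmetry assumption. Barahona [1] nevertheless reduced the matching problem to a sequence of compact linear programs, by way of minimum mean cycles.

Eisenbrand and Ventura [6] found a compact formulation for the constraints of (1) which are *active* at a given $\chi^M$, that is, which hold there with equality. For each edge of $M$ they contract the other edges of $M$, aggregate the capacities, and identify active odd cuts with cuts of the contracted graph. They then apply the max-flow min-cut theorem. Their optimality test follows from this and Edmonds's theorem. Walter and Weltge [14] gave another proof. It passes to the blocker of the $T$-join polyhedron, and uses Martin's dualization [11], Balas's theorem on unions of polyhedra, and a formulation of the dominant of the $(s,t)$-cuts.

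We give a simpler proof of the result of [6]. Our variables split the weight of each edge between its two ends. Summing over a node set shows that a suitable split implies an odd cut inequality. For the converse, we colour the union of two perfect matchings black and white, and give each edge to its black end. This yields the formulation and the optimality test from Edmonds's theorem alone, on which the test rests in [6] as well. We then show that the formulation does not even depend on that theorem: a least-squares choice produces the required split directly. Either argument suffices, and each takes one paragraph.

The simplification lies in the proof. The formulation has size $O(|V||E|)$, as in [6], and our splits can be read as circulations, so it is a close relative of the flow systems in [1, 6]. Several ingredients have precedents.

- Orientations depending on a root appear in the formulations of Martin [11] and of Iwata et al. [10].
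- Faenza et al. [7] use bipartitions crossed by every edge of a matching to obtain an exponential formulation of $P(G)$.
- Lifting only the generators of a cone is a standard device. Mömke [12] recently used it for triangle-free 2-matchings.
- The least-squares argument comes from load balancing and densest subgraphs; see Hajek [8] and Danisch et al. [2]. Here it proves directly the special case of Hoffman's circulation theorem [9] that is needed.

## 2. A compact formulation by splitting edge weights

Fix a perfect matching $M$. Call a node set $U$ *tight* if $\delta(U)$ contains exactly one edge of $M$. Such a set has odd size. In terms of $w=x-\chi^M$, the active constraints of (1) are

$$
\begin{aligned}
w(\delta(v))&=0 &&\text{for } v\in V, &&\qquad\text{(2a)}\\
w_e&\ge 0 &&\text{for } e\in E\setminus M, &&\qquad\text{(2b)}\\
w(\delta(U))&\ge 0 &&\text{for } U \text{ tight}. &&\qquad\text{(2c)}
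\end{aligned}
$$

Let $C_M$ be the cone that they define. The polyhedron of the active constraints is its translate $\chi^M+C_M$.

A *split* of $w\in\mathbb R^E$ gives each end $v$ of each edge $e$ a real *share* $y_{e,v}$, such that

$$
y_{e,u}+y_{e,v}=w_e\qquad\text{for } e=\{u,v\}\in E. \tag{3}
$$

The *excess* of a node $v$ is $g(v)=\sum_{e\in\delta(v)}\left(y_{e,v}-w_e/2\right)$. The *inner shares* of a node set $U$ are the shares $y_{e,v}$ with $e\in\delta(U)$ and $v\in U$. If we add the excesses of the nodes in $U$, every edge inside $U$ cancels by (3). This gives the following identity.

**Observation 2.1.** *For every split of $w$ and every $U\subseteq V$,*

$$
g(U)=(\text{sum of the inner shares of }U)-\tfrac12\,w(\delta(U)).
$$

For a node $s$, an *$s$-split* is a split which satisfies

$$
y_{e,v}\ge 0\qquad\text{whenever } e\notin M \text{ or } v=s, \tag{4}
$$

$$
g(v)=0\qquad\text{for } v\in V. \tag{5}
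$$

Let $Q_M$ consist of all tuples $(w,(y^s)_{s\in V})$ such that $w$ satisfies (2a) and each $y^s$ is an $s$-split of $w$. This is a cone, described by $O(|V||E|)$ variables and homogeneous linear constraints.

**Proposition 2.2.** *The projection of $Q_M$ onto the $w$-variables is $C_M$.*

*Proof.* Let $w$ be in the projection. Then (2a) holds, and (2b) follows from (3) and (4). Given a tight set $U$, let $s\in U$ be the end of the matching edge which leaves $U$. In the split $y^s$, all excesses vanish and all inner shares of $U$ are nonnegative. Observation 2.1 gives $w(\delta(U))\ge0$.

Conversely, let $w\in C_M$. For small $\varepsilon>0$ the point $\chi^M+\varepsilon w$ satisfies (1), and hence lies in $P(G)$. Thus $w$ is a nonnegative combination of vectors $\chi^N-\chi^M$, where $N$ is a perfect matching. As $Q_M$ is a cone, it suffices to find an $s$-split of $w=\chi^N-\chi^M$ for each node $s$. The graph $(V,M\cup N)$ consists of even cycles and single edges. Colour it properly in black and white, with $s$ white, and put

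$$
y_{e,v}=\begin{cases}w_e&\text{if } v \text{ is black},\\ 0&\text{if } v \text{ is white}.\end{cases}
$$

Every edge with $w_e\neq0$ has exactly one black end, which gives (3). Condition (4) holds because $w$ is nonnegative outside $M$ and $s$ is white. Finally $g(v)=\pm\frac12 w(\delta(v))=0$, which is (5). ∎

This proves the theorem of Eisenbrand and Ventura. The next statement is independent of Edmonds's theorem and does not assume the degree equations. Adding (2a) to both of its sides gives Proposition 2.2 again.

**Proposition 2.3.** *A vector $w\in\mathbb R^E$ satisfies (2b) and (2c) if and only if it has an $s$-split for every node $s$.*

*Proof.* The first paragraph of the preceding proof derives (2b) and (2c) from the splits without using (2a).

Now assume (2b) and (2c), and fix $s$. There is a split satisfying (4): give $s$ the share $0$ of its matching edge, and halve all other edges. The excess vectors of such splits therefore form a nonempty polyhedron, and we choose a split satisfying (4) which minimizes $\sum_v g(v)^2$. Suppose that $g\ne0$. Since $g(V)=0$, the set $U=\{v\mid g(v)>0\}$ is nonempty. Consider an edge $e=\{u,v\}$ with $v\in U$ and $u\notin U$. As $g(v)>g(u)$, moving a small amount from $y_{e,v}$ to $y_{e,u}$ would decrease the sum of squares. So (4) must forbid this move, which means that $y_{e,v}=0$ and that $e\notin M$ or $v=s$. Thus all inner shares of $U$ vanish, and at most one edge of $M$ leaves $U$. By (2b) or (2c) we have $w(\delta(U))\ge0$. Observation 2.1 now gives $g(U)\le0$, a contradiction. ∎

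Proposition 2.1 of the report [6] is phrased for the active odd cut inequalities alone. Sign conditions are implicit there, because $x$ serves as a vector of capacities. Proposition 2.3 is that statement with exactly the active sign conditions made explicit. In particular, we impose no sign condition on $x_e$ for $e\in M$. If we did, the linear program below could never be unbounded.

## 3. Testing optimality and finding optimal matchings

As in [6], we allow the status of some edges to be fixed. The resulting question is called *facial optimality*, and the case $J=\emptyset$ is ordinary optimality.

**Problem 1.** Given a perfect matching $M$ of $G$, weights $c\in\mathbb Q^E$ and a set $J\subseteq E$, is $c(N)\le c(M)$ for all perfect matchings $N$ with $N\cap J=M\cap J$?

**Proposition 3.1.** *The compact linear program*

$$
\max\{\,c^Tw \mid (w,y)\in Q_M,\ w_e=0 \text{ for } e\in J\,\} \tag{6}
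$$

*is unbounded if and only if the answer to Problem 1 is "No".*

*Proof.* The feasible region is a cone, so (6) is unbounded exactly when it has a solution of positive value. A better matching $N$ with $N\cap J=M\cap J$ gives such a solution, namely a lift of $\chi^N-\chi^M$.

Conversely, let $w$ belong to such a solution. As in the proof of Proposition 2.2, it is a combination of vectors $\chi^N-\chi^M$ with positive coefficients. All these vectors are nonpositive on $M$ and nonnegative outside $M$. Since $w$ vanishes on $J$, each of them vanishes on $J$. Since $c^Tw>0$, one of them has $c(N)>c(M)$. ∎

To pass from testing to optimization we use the same result as [6], due to Eisenbrand, Rinaldi and Ventura [5]. It states that, given a vertex of a 0/1 polytope and an oracle for facial optimality, one can maximize a rational linear function over the polytope in oracle polynomial time.

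A starting vertex is easy to supply. We may assume that $|V|$ is even. Complete $G$ with edges of weight $-1-2\sum_e|c_e|$, and pair the nodes arbitrarily. An optimal matching of the completed graph uses a new edge only if $G$ has no perfect matching.

**Corollary 3.2.** *For rational weights, the maximum weight perfect matching problem reduces in polynomial time to polynomially many compact linear programs of the form (6).*

## Concluding remarks

### $T$-joins

Let $T\subseteq V$ have even size. A $T$-join is a multiset of edges whose nodes of odd degree are exactly those of $T$. Edmonds and Johnson [4] showed that the $T$-join polyhedron is given by $x\ge0$ and by $x(\delta(U))\ge1$ for all $U$ with $|U\cap T|$ odd.

Let $z$ be the multiplicity vector of a $T$-join, let $F$ be its support, and put $w=x-z$. Since $z(\delta(U))\equiv|U\cap T| \pmod 2$, the constraints active at $z$ are

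$$
w_e\ge0\ \text{ for } e\notin F,\qquad w(\delta(U))\ge0\ \text{ whenever } z(\delta(U))=1.
$$

Keep the first family. For each edge $m$ with $z_m=1$ and each end $s$ of $m$, require a split with zero excesses in which $y_{e,v}\ge0$ whenever $e\notin F$ or $(e,v)=(m,s)$. The proof of Proposition 2.3 applies, with $F$ in place of $M$ and with $m$ as the matching edge of $s$. Indeed, the set $U$ found there has either $\delta(U)\cap F=\emptyset$ or $\delta(U)\cap F=\{m\}$, and in both cases $w(\delta(U))\ge0$. This recovers the compact formulation for $T$-joins sketched in [6].

### Beyond the active constraints

By [13], no compact formulation captures all of (1) in general. The colouring does, however, handle the odd cuts which contain at most $k$ edges of $M$, for any fixed $k$.

Let $m(v)$ be the edge of $M$ at $v$. For each odd set $S\subseteq V$ with $|S|\le k$, require a split of $w=x-\chi^M$ with zero excesses, with nonnegative shares outside $M$, and with

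$$
\sum_{v\in S}y_{m(v),v}\ge\frac{1-|S|}{2}.
$$

Every perfect matching $N$ admits such a split. Use the colouring from Proposition 2.2, exchanging the colours if necessary so that fewer than half of the nodes of $S$ are black. Each black node of $S$ contributes at least $-1$ to the sum, and each white node contributes $0$.

Conversely, let $U$ be odd with $|\delta(U)\cap M|\le k$. Let $S$ be the set of ends in $U$ of these matching edges; it has odd size. Observation 2.1 gives $w(\delta(U))\ge1-|S|$, that is, $x(\delta(U))\ge1$. We obtain a relaxation of $P(G)$, with a formulation of size $O(|V|^k|E|)$, which implies all these odd cut inequalities.

### Open problems

Eisenbrand and Ventura asked whether the active constraints of the odd cut polyhedron also have a compact formulation. Walter and Weltge [14] showed that they do not. For perfect matchings of the complete graph on $n$ nodes, the constructions of [6, 14] and the one above all have size $O(n^3)$. We do not know whether the cone $C_M$ has a formulation of size $o(n^3)$.
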